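# The Incentives That Training Can Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

If training must give an agent no incentive to control a variable, what else must the agent give up, and can it still learn anything useful? We answer both questions for all training procedures at once. We call a procedure *indifferent* to a variable if the policy it returns does not depend on that variable's mechanism. The setting is a known causal influence diagram with any number of decisions, finite logged variables with strictly positive mechanisms, and hidden variables with arbitrary finite domains.

First, we give a sound and complete polynomial-time criterion for *proxies*: the variables to which every indifferent procedure must also be indifferent. The implication survives approximation, with a loss whose exponent in the positivity margin is optimal in the worst case. Second, with one utility node, an indifferent procedure can sometimes improve on a fixed default action and never fall below it if and only if some decision-to-utility path avoids the proxies. Third, we characterize all indifferent procedures, with no regularity assumption. They depend on the data only through certain identifiable causal kernels and a boundedly many-valued label, which cannot always be dropped.

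## 1 Introduction

Designers often want a system to exploit one part of its environment and disregard another. For example:

- A recommender should learn what its users like, but not how to change what they like.
- An assistant trained on ratings should learn to do good work, but not how to sway the rater.
- A robot should learn its task, but not how to tamper with its reward sensor.

Carey et al. (2020) show that a single-decision diagram permits a control incentive on $X$ exactly when it has a path $D\dashrightarrow X\dashrightarrow U$. They propose to remove the incentive by changing the objective, for instance by rewarding predicted clicks in place of real ones. They also note two gaps. The prediction is learned from data, so it may contain the effect that was meant to be removed. And other variables may act as proxies for $X$.

Later work confirms the first worry (Kenton et al., 2023) and supplies better objectives (Farquhar et al., 2022). But it analyses particular designs. When one fails, we do not learn whether a cleverer design would succeed.

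This paper quantifies over all designs. We treat the whole pipeline, including data collection, reward learning and policy optimization, as one arbitrary function of the data distribution (Section 2). We determine which variables are unavoidable proxies (Section 3) and when useful training remains possible (Section 4). We then describe every indifferent pipeline (Section 5), return to the recommender (Section 6), and discuss earlier work (Section 7).

## 2 Setup

### 2.1 Diagrams and environments

**Definition 1 (Diagram).** A *diagram* $\mathcal G$ is a directed acyclic graph whose nodes are divided into decisions $\mathbf D\neq\emptyset$, *logged* nodes $\mathbf V$, and *hidden* nodes $\mathbf H$. Some childless logged nodes are *utility nodes*. Decisions have no hidden parents.

Each decision and logged node has a fixed finite domain with at least two elements, two of which are named $0$ and $1$. Utility nodes are real-valued, and for them these names refer to the smallest and largest values.

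**Definition 2 (Environment).** An *environment* $M$ is a structural causal influence model on $\mathcal G$. It gives each hidden node a finite domain, and makes each non-decision node $V$ a function of its parents and of its own independent finite noise. The resulting conditional distribution $p_V$ is the *mechanism* of $V$. We require that, for some $\alpha>0$, every logged $V$ has $p_V\ge\alpha$ everywhere. We then say that $M$ has *margin* $\alpha$.

Hidden mechanisms may be deterministic. Two environments *differ only at* a set $\mathbf X$ if they have the same domains and the same mechanisms outside $\mathbf X$.

A policy $\pi$ makes each decision a function of its parents. We treat randomized policies as mixtures of these. Write $J_M(\pi)$ for the expected sum of the utility nodes.

### 2.2 Training regimes

The *data law* of $M$ is $q(\mathbf v\mid\mathbf d)=\Pr(\mathbf V=\mathbf v\mid \mathrm{do}(\mathbf D=\mathbf d))$. Under a policy $\pi$, an episode shows $(\mathbf d,\mathbf v)$ with probability $q(\mathbf v\mid \mathbf d)$ if these values are consistent with $\pi$, and with probability zero otherwise.

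**Definition 3 (Training regime).** A *regime* $T$ is any function from data laws to distributions over policies. We write $T(M)$ for its value at the data law of $M$.

Every algorithm that runs independent episodes, chooses its policies adaptively, reads the logs and returns a policy defines a regime. So does any rule with exact knowledge of $q$. We assume neither continuity nor computability.

**Definition 4 (Indifference).** For a set $\mathbf X$ of non-decision nodes, the *sensitivity* of $T$ is
$$\sigma_\alpha(T,\mathbf X)=\sup\|T(M)-T(M')\|,$$
where $M,M'$ have margin $\alpha$ and differ only at $\mathbf X$, and $\|\cdot\|$ is total variation distance. The regime is *indifferent* to $\mathbf X$ if $\sigma_\alpha(T,\mathbf X)=0$ for all $\alpha>0$.

This follows Kenton et al. (2023) in reading incentives from the way a policy adapts to mechanisms. It agrees with the control incentive criterion in the original setting. Let $X$ descend from the only decision, and let $T$ return a uniformly chosen optimal policy. If $X$ has no path to a utility node, $T$ is indifferent to $X$. Otherwise, noisily copy the bit $\mathbf 1[D=1]$ along a path $D\dashrightarrow X\dashrightarrow U$. Negating the bit at $X$ changes the optimal policies.

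From now on, fix a set $\mathbf X$ of *protected* nodes, logged or hidden. "Indifferent" on its own means indifferent to $\mathbf X$.

### 2.3 Graphical notation

A *hidden path* is a directed path of positive length whose interior nodes are all hidden. In particular, every edge is one.

- For a logged node $V$, $\mathrm{pa}(V)$ is the set of decisions and logged nodes with a hidden path to $V$. For $A\subseteq\mathbf V$, $\mathrm{pa}(A)=\bigcup_{V\in A}\mathrm{pa}(V)$.
- The *sinks* of $A$ are the nodes in $A\setminus\mathrm{pa}(A)$.
- For logged nodes, $V\leftrightarrow W$ means that some hidden node has hidden paths to both. A nonempty set of logged nodes is *connected* if these links connect it. The *districts* of a set are its connected components.
- A logged node is *exposed* if it is protected, or if a hidden protected node has a hidden path to it.

| Question | Ranges over | Graphical criterion |
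|---|---|---|
| Can there be a control incentive on $X$? (Carey et al.) | Optimal policies for one decision | A path $D\dashrightarrow X\dashrightarrow U$ |
| Does indifference to $\mathbf X$ force indifference to $Y$? (Theorem 7) | All regimes | A tether of $Y$ contains an exposed node |
| Is safe improvement possible, for some domains? (Theorem 10) | All regimes | A path $D\dashrightarrow U$ with no proxy |

*Table 1: The control incentive criterion and the two criteria proved here.*

## 3 Proxies

### 3.1 Definition

Without hidden variables, each mechanism can be estimated separately, so a regime can discard the protected ones and keep the rest. With hidden variables, a change at one node can imitate a change at another.

**Definition 5 (Proxy).** A logged node $Y$ is a *proxy* for $\mathbf X$ if every regime that is indifferent to $\mathbf X$ is also indifferent to $\{Y\}$.

This is much stronger than saying that the mechanism of $Y$ is unidentifiable. Data usually bound an unidentifiable quantity, and a regime could act on those bounds. If $Y$ is a proxy, an indifferent regime cannot react to any change in its mechanism, however large, in any environment.

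### 3.2 Graphical criterion

**Definition 6 (Tether).** A *tether* of $Y$ is a connected set whose only sink is $Y$. A union of tethers of $Y$ is again one, so there is a largest, denoted $\langle Y\rangle$.

Tethers are the vertex sets of the rooted C-trees of Shpitser and Pearl (2006). To compute $\langle Y\rangle$, start from $\mathbf V$ and repeatedly delete a sink other than $Y$ or pass to the district of $Y$. No step removes a node of any tether of $Y$, and the process stops at a tether. This takes polynomial time.

**Theorem 7 (Proxy criterion).** A logged node $Y$ is a proxy for $\mathbf X$ if and only if $\langle Y\rangle$ contains an exposed node.

*Proof.* Lemmas 15 and 17 give one direction and Lemma 18 the other. ∎

Real training procedures are at best approximately indifferent. The obstruction applies to them too.

**Theorem 8 (Approximate indifference).** Let $Y$ be unexposed, and let $F$ be a tether of $Y$ that contains an exposed node. Put $k=|F|$ and $N=|\mathrm{dom}(\mathrm{pa}(F))|$. For every regime $T$ and $0<\alpha\le 1/2$,
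$$\sigma_\alpha(T,\{Y\})\ \le\ 5(2N)^k\,\alpha^{2-k}\ln(2/\alpha)\ \sigma_{\alpha/2}(T,\mathbf X).\tag{1}$$
For every $k\ge3$ there is a diagram in which the exponent of $\alpha$ cannot be improved.

*Proof.* See Lemmas 17 and 19. ∎

For exposed $Y$, Lemma 15 gives the simpler bound $\sigma_\alpha(T,\{Y\})\le\sigma_\alpha(T,\mathbf X)$.

## 4 Safe improvement

### 4.1 Definition

A regime that ignores its data is indifferent. We want to know when one can do better. Let $\pi^0$ be the default policy, which sets every decision to $0$, and define
$$\mathrm{gain}(T,M)=\mathbb E_{\pi\sim T(M)}J_M(\pi)-J_M(\pi^0).$$

**Definition 9 (Safe improvement).** A *safe improvement* is an indifferent regime whose gain is nonnegative in every environment and positive in at least one. A diagram *admits* safe improvement if one exists for some choice of domains for its decisions and logged nodes.

### 4.2 Graphical criterion

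Let $R$ be the sum of the ranges of the utility nodes. Let $\tau$ choose a cyclic shift of the domain of each proxy, and let $M^\tau$ be $M$ with these shifts applied to the proxies' outputs.

**Theorem 10 (Safe improvement criterion).** A diagram admits safe improvement if and only if some directed path from a decision to a utility node contains no proxy, endpoints included. More precisely, the following hold for any domains.

1. Suppose such a path ends in $U$, and the range of $U$ exceeds the sum of the ranges of the utility nodes that are proxies. Then a safe improvement exists. The range condition is automatic when there is one utility node.
2. Suppose there is no such path. Then every regime $T$ and every environment $M$ with margin $\alpha$ satisfy
$$\Big|\operatorname*{avg}_\tau\ \mathrm{gain}(T,M^\tau)\Big|\le R\sum_{Z\text{ a proxy}}\sigma_\alpha(T,\{Z\}).$$
In particular, the average gain of an indifferent regime is zero.

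*Proof.* Lemma 20 proves part 2 and Lemma 21 proves part 1. Scaling $U$ meets the range condition, so the equivalence follows. ∎

The test for a designer is therefore to delete the proxies and look for a surviving path to utility. If one survives, the regime constructed for part 1 does not rely on manipulation: its gain stays positive however the protected mechanisms are changed. If none survives, every success of an indifferent regime is offset by failures in other environments.

## 5 All indifferent regimes

### 5.1 Definition

Let $w$ assign values to $\mathbf D\cup\mathbf V$. For $A\subseteq\mathbf V$, the *kernel* $Q[A](w)$ is the probability that $A=w_A$ when all other decisions and logged nodes are set according to $w$ (Tian and Pearl, 2002). Thus $Q[\mathbf V]$ is the data law.

A set is *reachable* if it can be obtained from $\mathbf V$ by deleting sinks and passing to districts. Kernels of reachable sets are functions of the data law (Lemma 14).

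**Definition 11 (Clean kernels and cells).** A *clean kernel* is $Q[F]$ for a reachable connected set $F$ with no exposed node. A *level set* consists of all data laws with given values of the clean kernels. A *cell* is a connected component of a level set, in the Euclidean topology.

### 5.2 Characterization

**Theorem 12 (Indifferent regimes).**

1. A regime is indifferent if and only if it is constant on every cell.
2. The number of cells in a level set is bounded by a constant that depends only on the diagram and its fixed domains.
3. Suppose each district of $\mathbf V$ with at least two nodes has a hidden node with hidden paths to all its members. Then the indifferent regimes are exactly the functions of the clean kernels.
4. In some diagrams, there are indifferent regimes that are not functions of the clean kernels.

The proof is in Appendix A.3.

The theorem also answers a question about causal identification. When $\mathbf X$ is logged, a function of the data is indifferent exactly when it is determined by the interventional law $Q[\mathbf V\setminus\mathbf X]$. To see the forward direction, replace the protected mechanisms by uniform ones. The reverse holds because this law does not involve them. So Theorem 12 describes *every* identifiable feature of an interventional law in our model class. Part 4 gives such a feature that cannot be assembled from the identifiable kernels avoiding $\mathbf X$.

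## 6 Applications

### 6.1 User preferences

Let posts $D$ affect a user's opinion $X$, and let both affect clicks $U$. Protect $X$.

- **The opinion is logged and nothing is hidden.** Clicks are not a proxy, and the edge $D\to U$ permits safe improvement.
- **The opinion is hidden.** Clicks are exposed, so no reward model or learning algorithm gives a safe improvement. Adding logged surveys of the opinion does not change this.
- **The opinion is logged, but a hidden mood affects both it and clicks.** Then $\{X,U\}$ is a tether, and safe improvement is again impossible.
- **The opinion is logged and shares no hidden parent with clicks.** Suppose logged time on the site, $A$, affects clicks, and $X\leftrightarrow A\leftrightarrow U$. Then $\{X,A,U\}$ is a tether, and the impossibility returns.

Carey et al. suggest learning a click model by showing each user only one post. Suppose opinions are hidden and the first click precedes any change of opinion. The first click is then not a proxy, while all clicks affected by the changed opinion are exposed. Some restriction of this kind is therefore necessary: an indifferent regime cannot depend on the mechanisms of those later clicks.

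### 6.2 Objectives with a baseline

Some objectives use the behaviour of $X$ under a default action and disregard only its response to other actions (Farquhar et al., 2022). This is weaker than Definition 4. Say that a regime is *indifferent to $V$ away from the default* if its output is unaffected by every change to $p_V$ that leaves $p_V$ fixed at $D=0$.

**Proposition 13 (Baselines).** Let the decision $D$ be a parent of $X$ and of a logged node $Y\ne X$. Suppose that $X\in\langle Y\rangle$, or that $X$ is a hidden parent of $Y$. A regime that is indifferent to $X$ away from the default is also indifferent to $Y$ away from the default.

The proof is in Appendix A.4. In the three negative cases above, even this weaker requirement forces the recommender to ignore how users click on non-default posts.

## 7 Related Work

### 7.1 Incentives and their removal

Graphical criteria describe the incentives of optimal policies for a given objective (Carey et al., 2020; Everitt et al., 2021; van Merwijk et al., 2022). Dependence of a policy on a mechanism goes back to strategic relevance (Koller and Milch, 2003). Kenton et al. (2023) use it to show that a learned user model can restore the recommender's incentive.

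Farquhar et al. (2022) unify many remedies as path-specific objectives, and note that these are often unidentifiable. Carroll et al. (2024) find drawbacks in each of several objectives for changing preferences. Theorems 7, 8 and 10 differ in covering every regime.

### 7.2 Identification and stability

Kernels and their calculus are due to Tian and Pearl (2002). Reachable connected sets are the intrinsic sets of Richardson et al. (2023). Shpitser and Pearl (2006) and Huang and Valtorta (2006) prove non-identifiability by constructing a special pair of models. Such a pair does not constrain what a regime does in other environments.

Subbaswamy et al. (2022) study conditional, interventional and counterfactual distributions that are stable under mechanism shifts. They restrict attention to targets that can be expressed graphically. Theorem 12 covers arbitrary functions of the data.

### 7.3 Hidden variable models

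Evans (2018) proves that discrete hidden variable models have the same dimension as nested Markov models. Our Lemma 16 is a relative of his perturbation argument and of the parity models of Shpitser and Pearl. It gives an exact expansion around *every* environment, which we need because a regime may be discontinuous.

The coordinates in Appendix A.3 extend those of Evans and Richardson (2019) to all connected sets. The bound on hidden domains follows Rosset et al. (2018). The averaging in Lemma 20 is a no-free-lunch argument in the style of Wolpert (1996).

## 8 Conclusion

Indifference spreads from protected variables along tethers, whatever training procedure is used. The diagram determines exactly how far it spreads and whether a useful route to utility remains. When none does, progress requires different measurements, different interventions or further assumptions.

The results assume a known diagram, finite domains, positive logged mechanisms and no bound on hidden domain sizes. Parametric knowledge may permit more. For objectives with a baseline, we have proved an obstruction but not a complete criterion. Finally, indifference does not prevent side effects on a protected variable.

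## A Proofs

### A.1 Preliminaries

Any finite mechanisms can be realized by structural functions with independent finite noise, so we construct environments by giving their mechanisms. We *forward* a value along a hidden path by adding to each interior node a component that copies it.

Let $V[w]$ be the value of the logged node $V$ when all other non-hidden nodes are set according to $w$. It depends on $w$ only through $w_{\mathrm{pa}(V)}$. In any episode, $V$ equals $V[w]$ at the realized $w$. Induction in topological order gives
$$Q[A](w)=\Pr\big(V[w]=w_V\text{ for all }V\in A\big)=\mathbb E\prod_{V\in A}p_V.\tag{2}$$
In the last expression, and in similar ones below, all non-hidden arguments are set to $w$. The expectation is over the hidden values generated under that setting.

**Lemma 14 (Tian and Pearl, 2002).** If $Z$ is a sink of $A$, then $\sum_{w_Z}Q[A]=Q[A\setminus\{Z\}]$. If $A$ has districts $A_i$, then $Q[A]=\prod_iQ[A_i]$. The kernel of any reachable set is a rational function of the data law with positive denominator.

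*Proof.* If $Z$ is a sink, no $V[w]$ with $V\in A$ depends on $w_Z$. This gives the first claim. Responses in different districts use disjoint sets of noise variables, so $Q[B]=\prod_iQ[B\cap A_i]$ for all $B\subseteq A$. With a topological order, telescoping then gives
$$Q[A_i]=\prod_{V\in A_i}\frac{Q[A_{\le V}]}{Q[A_{<V}]}.$$
Each kernel on the right is positive and is obtained from $Q[A]$ by summing out sinks. Induction along the reduction proves the last claim. ∎

**Lemma 15 (Exposed nodes).** If $\hat{\mathbf X}$ is the set of exposed nodes, then $\sigma_\alpha(T,\mathbf X)=\sigma_\alpha(T,\hat{\mathbf X})$.

*Proof.* Suppose $M,M'$ differ only at $\hat{\mathbf X}$. Let each hidden protected node emit an extra constant bit $b$, and forward one such bit to each $V\in\hat{\mathbf X}\setminus\mathbf X$. That node uses $p_V$ if it receives $0$ and $p'_V$ if it receives $1$. Give the logged protected nodes their mechanisms from $M$ when $b=0$ and from $M'$ when $b=1$. The two resulting environments differ only at $\mathbf X$ and have the data laws of $M$ and $M'$.

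Conversely, suppose $M,M'$ differ only at $\mathbf X$. Let $\mathbf H^*$ contain the hidden protected nodes and the hidden nodes they reach by hidden paths. Each node of $\mathbf H^*$ now carries two values. The first is generated as in $M$ from its parents' first values, and the second as in $M'$ from their second values. Parents outside $\mathbf H^*$ supply their only value to both.

All children of $\mathbf H^*$ lie in $\mathbf H^*\cup\hat{\mathbf X}$. Let the exposed nodes either all use $M$ and the first values, or all use $M'$ and the second. These two environments differ only at $\hat{\mathbf X}$ and have the required data laws. Both constructions preserve the margin. ∎

The next lemma builds perturbations that have no visible effect unless every node of a connected set takes part. Any one of those nodes can therefore switch the effect on or off.

**Lemma 16 (Hidden signs).** Fix an environment $M$ and a finite family $(F_j)$ of connected sets, with repetitions allowed. For $V\in F_j$, let $h_{j,V}$ be a real function of the values of $V$, its parents and $\mathrm{pa}(V)$, which sums to zero over the value of $V$. Suppose that
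$$p_V+\sum_{j:V\in F_j}\pm h_{j,V}\ \ge\ \beta>0$$
for all logged $V$ and all signs. Then there is an environment $M(h)$ with margin $\beta$ and kernels
$$Q^h[A](w)=\sum_P\mathbb E\Big[\prod_{j\in P}\prod_{V\in F_j}h_{j,V}\prod_{V\in A\setminus\bigcup_{j\in P}F_j}p_V\Big].\tag{3}$$
Here $P$ ranges over the index sets, including the empty one, whose $F_j$ are pairwise disjoint subsets of $A$. Changing $h$ at some nodes changes $M(h)$ only at those nodes.

*Proof.* For each $j$, choose a spanning tree of $F_j$ under $\leftrightarrow$. For each edge of each tree, let a hidden common cause generate a fresh uniform sign and forward it to both endpoints. Also forward to $V$ the values of those nodes in $\mathrm{pa}(V)$ that are not its parents. The original hidden components are generated as before.

Let $s_{j,V}$ be the product of the signs at $V$ in tree $j$, with the empty product equal to $1$. Give $V$ the mechanism $p_V+\sum_js_{j,V}h_{j,V}$. It sums to one and is at least $\beta$.

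Expand the product in (2). In a given term, let $B_j\subseteq F_j\cap A$ be the set of nodes that contribute their $j$th summand. Then $\prod_{V\in B_j}s_{j,V}$ is the product of the signs on the tree edges with exactly one endpoint in $B_j$. It equals $1$ if $B_j$ is empty or all of $F_j$, and otherwise has mean zero. The signs are independent of each other and of the original hidden values, so exactly the terms in (3) survive. ∎

### A.2 Graphical criteria

**Proxies**

**Lemma 17 (Indifference spreads along tethers).** Under the hypotheses of Theorem 8, inequality (1) holds.

*Proof.* Choose an exposed $X\in F$ and put $\varepsilon=\sigma_{\alpha/2}(T,\mathbf X)$. By Lemma 15, a change at $X$ between environments of margin $\alpha/2$ moves $T$ by at most $\varepsilon$.

Let $M,M'$ have margin $\alpha$ and differ only at $Y$. Make $X$ uniform and independent of its parents in both, at a total cost of $2\varepsilon$. Put $\Delta=p'_Y-p_Y$. For $s\in[0,1]$, let $M_s$ be the resulting environment in which $Y$ has mechanism $p_Y+s\Delta$.

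Set $K=(2N)^k\alpha^{2-k}$. We claim that, for $s,s+t\in[0,1]$,
$$|t|\le\frac{\min(s,1-s)+\alpha/2}{K}\quad\Longrightarrow\quad\|T(M_s)-T(M_{s+t})\|\le\varepsilon.\tag{4}$$

Apply Lemma 16 to $M_s$, with $F_j=F$ for each of the $N$ assignments $j$ to $\mathrm{pa}(F)$. Since $Y$ is the only sink, $j$ assigns a value $j_V$ to every $V\in F\setminus\{Y\}$. Choose any $\bar j_V\ne j_V$. Let $I_{j,V}$ indicate that the values of $\mathrm{pa}(V)$ agree with $j$. Put
$$\delta_X=\frac1{2N},\qquad \delta_V=\frac{\alpha}{2N}\quad(V\in F\setminus\{X,Y\}),\qquad \delta=\prod_{V\in F\setminus\{Y\}}\delta_V,$$
and define
$$h_{j,V}=\delta_V\,I_{j,V}\;p_V(j_V\mid\text{parents})\,\big(\mathbf 1[V=j_V]-\mathbf 1[V=\bar j_V]\big)\quad(V\ne Y),$$
$$h_{j,Y}=(t/\delta)\,I_{j,Y}\,\Delta .$$

Each function sums to zero over its node's value. The perturbed mechanisms of nodes other than $Y$ are at least $\alpha/2$; for $X$, this uses that $p_X$ is uniform. The perturbed mechanism of $Y$ is $p_Y+\lambda\Delta$, where $|\lambda-s|\le N|t|/\delta\le K|t|$. Hence $\lambda\in[-\alpha/2,1+\alpha/2]$, and this mechanism is also at least $\alpha/2$.

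Now evaluate (3) with $A=\mathbf V$. All $F_j$ coincide, so $|P|\le1$. The indicators leave only $j=w_{\mathrm{pa}(F)}$, for which
$$\prod_{V\in F}h_{j,V}=t\Delta\prod_{V\in F\setminus\{Y\}}p_V.$$
Thus $M_s(h)$ has exactly the data law of $M_{s+t}$. If we instead set every $h_{j,X}$ to zero, only $P=\emptyset$ contributes and we get the data law of $M_s$. These two environments differ only at $X$, which proves (4).

Starting from $s=0$, (4) lets us multiply $s+\alpha/2$ by $1+1/K$ at each step until $s=1/2$. This takes at most $2K\ln(2/\alpha)+1$ steps. The same holds symmetrically from $s=1$. The total cost is at most $(4K\ln(2/\alpha)+4)\varepsilon$. Since $K\ge16$, this is at most $5K\ln(2/\alpha)\varepsilon$. ∎

**Lemma 18 (It spreads no further).** If $\langle Y\rangle$ has no exposed node, then $Y$ is not a proxy.

*Proof.* The procedure after Definition 6 shows that $\langle Y\rangle$ is reachable. So, for a fixed $w$, there is a regime that returns one policy with probability $Q[\langle Y\rangle](w)$ and a different policy otherwise. By (2) and Lemma 15, it is indifferent. When all nodes ignore their parents, the probability is $\prod_{V\in\langle Y\rangle}p_V(w_V)$, which varies with $p_Y$. ∎

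**Lemma 19 (The exponent).** For each $k\ge3$, there is a diagram satisfying the hypotheses of Theorem 8 with $|F|=k$ in which, for every $\alpha<1/2$, some regime has
$$\sigma_\alpha(T,\{Y\})\ge1-2\alpha,\qquad \sigma_{\alpha/2}(T,\mathbf X)\le(2\alpha)^{k-2}.$$

*Proof.* Take binary nodes $X\to A_1\to\dots\to A_{k-2}\to Y\leftarrow D$, with $\mathbf X=\{X\}$ and utility $Y$. Let each of $X,A_1,\dots,A_{k-2}$ share a separate hidden root with $Y$. The logged nodes form a tether of $Y$.

Each $\{A_i\}$ is reachable, so the data determine whether $\Pr(A_i[a]=1)\le\alpha$ for all $i$ and both parent values $a$. If so, let $T$ choose $D=1$ with probability $\Pr(Y=1\mid\mathrm{do}(D=0))$. Otherwise let it choose $D=0$.

A change at $X$ does not affect the test. Suppose the test passes, and couple the two environments by sharing all other functions and noise. The value of $Y$ can differ only if $A_i[0]\ne A_i[1]$ for every $i$. These events are independent and each has probability at most $2\alpha$. This proves the second bound.

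For the first, let all nodes ignore their parents, with $X$ uniform and $p_{A_i}(1)=\alpha$. Change $p_Y(1)$ from $\alpha$ to $1-\alpha$. ∎

**Safe improvement**

**Lemma 20 (No surviving path).** Part 2 of Theorem 10 holds.

*Proof.* For a fixed policy, $J_M(\pi)$ is affine in each mechanism separately. Averaging over independent uniform shifts therefore gives $\operatorname{avg}_\tau J_{M^\tau}(\pi)=J_{\bar M}(\pi)$, where each proxy in $\bar M$ is uniform and ignores its parents.

Deleting the edges into proxies leaves no path from a decision to a utility node. So $J_{\bar M}(\pi)$ is the same for all $\pi$, and the fixed distribution $T(M)$ has average gain zero over the $M^\tau$.

Shifts preserve the margin. Shifting one proxy at a time gives $\|T(M^\tau)-T(M)\|\le\sum_Z\sigma_\alpha(T,\{Z\})$. Replacing $T(M)$ by $T(M^\tau)$ changes expected utility by at most $R$ times this amount. ∎

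**Lemma 21 (A surviving path).** Part 1 of Theorem 10 holds.

*Proof.* Start the path at its last decision $D$. Let $\pi^1$ set $D=1$ and all other decisions to $0$.

Let $S$ be the set of logged non-proxies. If $Z\in\langle V\rangle$, then $\langle Z\rangle\cup\langle V\rangle$ is a tether of $V$, so $\langle Z\rangle\subseteq\langle V\rangle$. By Theorem 7, it follows that $\langle V\rangle\subseteq S$ for all $V\in S$.

For $b\in\{0,1\}$ and an assignment $z$ to the proxies, define $w^{b,z}$ as follows. It gives $b$ to $D$ and to the logged nodes on the path, $z$ to the proxies, and $0$ to every other non-hidden node. Put
$$e=\sum_{b,z}\sum_{V\in S}\big(1-Q[\langle V\rangle](w^{b,z})\big).$$
Let $\gamma>0$ be the range of $U$ minus the total range of the proxy utility nodes. Choose $\eta\in(0,1)$ with $(1-\eta)\gamma>\eta R$. Let $T$ return $\pi^1$ if $e<\eta$, and $\pi^0$ otherwise. Only clean kernels occur in $e$, so $T$ is an indifferent regime.

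Consider any environment with $e<\eta$. By (2) and a union bound, with probability at least $1-\eta$,
$$V[w^{b,z}]=w^{b,z}_V\quad\text{for all }b,\ z\text{ and }V\in S.$$
On this event, run $\pi^b$ and let $z$ be the realized values of the proxies. Induction in topological order shows that every node of $S$ takes its value in $w^{b,z}$. So switching from $\pi^0$ to $\pi^1$ moves $U$ from its minimum to its maximum and leaves the other utility nodes in $S$ unchanged. Total utility rises by at least $\gamma$. The gain is therefore at least $(1-\eta)\gamma-\eta R>0$. When $e\ge\eta$, the gain is zero.

It remains to find an environment with $e<\eta$. Copy the bit $\mathbf 1[D=1]$ along the path and let all other non-decision nodes output $0$. Then let each logged node be uniformly random instead, with probability $\nu>0$. Since $\langle V\rangle\subseteq S$ for $V\in S$, we have $e\to0$ as $\nu\to0$. ∎

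### A.3 All indifferent regimes

*Proof of Theorem 12.* By Lemma 15, we may take the protected nodes to be the exposed ones.

**Part 1.** Suppose two environments differ only at exposed nodes. Linear interpolation of their mechanisms moves the data law continuously and fixes the clean kernels. So their data laws lie in one cell, and any regime constant on cells is indifferent.

For the converse, it suffices to show that an indifferent regime is locally constant on each level set. A *coordinate* is a pair $j=(F,u)$, where $F$ is connected and $u$ is an assignment to $F\cup\mathrm{pa}(F)$ that is nonzero at every sink of $F$. Its value is $\theta_j=Q[F](u)$.

The coordinates with reachable $F$ determine $Q[A](w)$ for every reachable $A$, and hence the data law. To see this, induct first on $|A|$ and then on the number of sinks where $w$ is zero. The empty set has kernel $1$, and a disconnected set factors over its districts. For connected $A$, either the entry is a coordinate, or some sink $Z$ has $w_Z=0$ and
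$$Q[A](w)=Q[A\setminus\{Z\}](w)-\sum_{r\ne0}Q[A](w\text{ with }Z=r).$$

Fix an environment $M$ with data law $q$. Apply Lemma 16 with one index for each coordinate $j=(F,u)$ whose set $F_j=F$ contains an exposed node. Choose such a node $X_j\in F$. For $V\in F$, let $\bar u_V=0$ if $u_V\ne0$, and $\bar u_V=1$ otherwise. Put
$$h_{j,V}=a_{j,V}\,\mathbf 1[\mathrm{pa}(V)=u_{\mathrm{pa}(V)}]\,\big(\mathbf 1[V=u_V]-\mathbf 1[V=\bar u_V]\big),$$
where $a_{j,X_j}=\delta z_j$ and $a_{j,V}=\delta$ for the other nodes. For small enough $\delta>0$, this defines an environment $M(z)$ whenever all $|z_j|\le1$. These environments differ only at exposed nodes, and $M(0)$ has data law $q$.

If $j=(F,u)$ and $(F,w)$ are coordinates with the same set, then
$$\prod_{V\in F}h_{j,V}(w)=\delta^{|F|}z_j\,\mathbf 1[w=u].$$
Indeed, the parent indicators force agreement on $\mathrm{pa}(F)$, which includes every non-sink. At a sink $Z$, the negative term vanishes because $\bar u_Z=0\ne w_Z$. So (3) gives
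$$\theta_j(M(z))=\theta_j(M)+\delta^{|F_j|}z_j+g_j(z),$$
where $g_j$ is a polynomial without constant term in those $z_i$ with $F_i\subsetneq F_j$. Kernels of sets with no exposed node are unchanged. Solving in order of $|F_j|$, we can realize any sufficiently small change in the indexed coordinates with all $|z_j|\le1$.

Now let $q'$ be close to $q$ and in the same level set. By Lemma 14, its reachable coordinates are close to those of $q$, and those with no exposed node are equal. Choose $z$ to match the remaining reachable coordinates, keeping the unreachable ones fixed. Then $M(z)$ has data law $q'$, so
$$T(q')=T(M(z))=T(M(0))=T(q).$$

**Part 2.** Let $L$ be the number of assignments $w$. The data law is a point of $\mathbb R^L$ and is affine in the noise distribution of each hidden node. By Carathéodory's theorem, we can reduce these noise supports one at a time to at most $L+1$ points without changing the data law.

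Each hidden node then takes at most $L(L+1)^{|\mathbf H|}$ values as $w$ and the noise vary. Delete its other values, redefining hidden functions arbitrarily on unattainable inputs. Logged mechanisms are only restricted, so they stay positive.

The set of data laws is thus a finite union of polynomial images of semialgebraic sets, and is semialgebraic. The map to clean kernels is continuous and semialgebraic. By Hardt (1980), the fibres of such a map have finitely many homeomorphism types. Each fibre, being semialgebraic, has finitely many components. This gives a uniform bound.

**Part 3.** Let $M_0,M_1$ have the same clean kernels. Let each hidden node carry two values, one generated according to each environment. For every district, toss an independent coin of bias $\lambda$ at its hidden common cause and forward it to all members. A one-node district tosses its own coin. The coin tells the district which environment's mechanisms and hidden values to use.

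Every connected $F$ lies in one district, so its kernel is $(1-\lambda)Q_0[F]+\lambda Q_1[F]$. Varying $\lambda$ joins the two data laws within their level set. Each level set is therefore one cell.

**Part 4.** Take binary logged nodes $X,X',A,A',B,C,C'$, with protected set $\{X,X'\}$ and edges $X\to A$ and $X'\to A'$. Add four hidden roots:
$$H\to A,B,C;\qquad H'\to A',B,C';\qquad G\to X,X',C;\qquad G'\to X,X',C'.$$
Add a separate edge $D\to U$, which plays no further role.

The sets $\{A,A',B\}$ and $\{B,C,C'\}$ are reachable and connected. A reachable set containing $A$ and either $C$ or $C'$ must contain $X$. This is because, throughout the reduction, $X$ is not a sink and is linked to that $C$ or $C'$. The same holds for $A'$ and $X'$. So, apart from $Q[\{U\}]$, every clean kernel concerns a subset of one of the two sets.

For $c\in\{0,1\}$, define $M_c$ by making $H,H',X,X'$ independent uniform bits and setting
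$$A=H,\quad A'=H',\quad B=H\oplus H',\quad C=H\oplus c,\quad C'=H'\oplus c.$$
Flip each of these five outputs independently with probability $\nu=1/100$. The clean kernels do not depend on $c$.

Now take *any* environment with these clean kernels. For each $x$, the identities $B=A[x]\oplus A'[0]$ and $B=C\oplus C'$ each fail with probability at most $3\nu$. Hence
$$Z_x=A[x]\oplus C\qquad\text{and}\qquad Z'=A'[0]\oplus C'$$
differ with probability at most $6\nu$. They are also independent, since they use disjoint noise variables.

Let $b$ be a most likely value of $Z'$. Independence gives $\Pr(Z_x\ne b)\le12\nu$ for both values of $x$. Since $A\oplus C=Z_X$,
$$\Pr(A\oplus C\ne b)\le24\nu<1/4.$$
So the continuous function $\Pr(A\ne C)$ of the data law never equals $1/2$ on this level set. It is below $1/2$ at $M_0$ and above $1/2$ at $M_1$. The level set therefore has at least two cells, and by part 1 an indifferent regime can distinguish them. ∎

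### A.4 Baselines

*Proof of Proposition 13.* Let $p_Y$ and $p'_Y$ agree at $D=0$.

Suppose $X$ is a hidden parent of $Y$. Let it emit an extra bit, equal to $0$ in one environment and to $\mathbf 1[D\ne0]$ in the other. Let $Y$ use $p_Y$ or $p'_Y$ according to this bit. The two environments have the required data laws and differ only in $p_X$ at $D\ne0$.

Suppose instead that $X\in\langle Y\rangle$. Repeat the proof of Lemma 17 with $F=\langle Y\rangle$, making $X$ uniform only where $D\ne0$ and using only the indices $j$ with $j_D\ne0$. The omitted indices contribute nothing, because $\Delta=0$ at $D=0$. Every change made to $p_X$ now leaves it fixed at $D=0$, so no step changes the regime's output. ∎
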